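# Existence of Simultaneously Stationary Prices Under Mixed-Logit Demand Without Coercivity: Moment Conditions on Willingness to Pay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morrow and Skerlos (2010a) show that the first-order conditions of multi-product Bertrand competition under Mixed Logit demand have a solution when certain uniform bounds hold at high prices. We replace those bounds by the condition that willingness to pay has finite moments of all orders. We assume smooth demand that is positive at all prices, and either an outside good or linear utility with at least two firms. We also need approximately symmetric substitution within firms, and bounded price sensitivity for a fixed fraction of the buyers at high prices. The theorem covers the Boyd–Mellman model with at least two firms, and the Berry–Levinsohn–Pakes model with positive costs and income coefficient above one. No finite number of moments suffices in this generality. With linear utility, single-product firms and an outside good, a moment of order $10J^2\log(2J)$ suffices for $J$ products. The results concern stationary prices, which need not be equilibria.

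**Contents.** 1. Introduction. 2. A Technical Framework. 3. Existence of Simultaneously Stationary Prices. 4. Finitely Many Moments.

## 1. Introduction

Counterfactual prices in differentiated product markets are usually computed by solving all firms' first-order conditions under an estimated Mixed Logit demand model. A standard tool is the $\zeta$-markup equation of Morrow and Skerlos (2010a, 2011); see also Conlon and Gortmaker (2020). Its solutions are called *simultaneously stationary* prices. These computations presuppose that a solution exists, and that solutions found with simulated consumers approximate solutions for the population.

Existence is well understood for simple Logit and related demand systems (Konovalov and Sándor, 2010; Morrow and Skerlos, 2010b; Nocke and Schutz, 2018). With heterogeneous consumers, Caplin and Nalebuff (1991) obtain equilibria among single-product firms by restricting the shape of the taste density. Aksoy-Pierson et al. (2013) do so by bounding shares in each consumer segment, and also discuss multi-product firms.

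The closest earlier results are the two existence criteria of Morrow and Skerlos (2010a, Section 2.9), which allow any ownership structure. In their notation, these require either

$$\sup\|\Lambda^{-1}P\|_\infty<\infty\quad\text{and}\quad\sup\|\tilde\Omega\|_\infty<1,$$

or

$$\limsup_{\|p\|_\infty\to\infty}\frac{\|\Lambda^{-1}P\|_\infty}{\|p\|_\infty}<1\quad\text{and}\quad\sup\|\tilde\Omega(p)(p-c)\|_\infty<\infty .$$

Both make the markup equations coercive. The first forces demand to decay exponentially in price, and so excludes lognormal price coefficients and lognormal incomes. Neither applies to the model of Boyd and Mellman (1980), one of their two benchmarks: there $\tilde\Omega$ is unchanged when all prices rise equally, so the second criterion fails as well.

This article proves existence from moments of willingness to pay. **Theorem 3.5** shows that stationary prices exist when all these moments are finite, given regularity (Assumption 2.1) and two side conditions (Assumptions 2.3 and 2.4). No bound on market shares or restriction on the shape of a density is imposed, and the markup equations need not be coercive. With linear utility, the side conditions hold whenever the price coefficient is bounded or independent of tastes.

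The theorem applies to the Boyd–Mellman model with two or more firms. It also applies to the other benchmark, the model of Berry et al. (1995), when costs are positive and the income coefficient exceeds one. Under the same assumptions, **Corollary 3.6** gives a law of large numbers for simulated stationary prices, a question left open by Morrow and Skerlos (2010a, Section 3.5.1).

Section 4 asks whether fewer moments are enough. For $J$ single-product firms with linear utility and an outside good, **Theorem 4.1** needs only regularity and a moment of order $10J^2\log(2J)$. With nonlinear utility, **Theorem 4.2** shows that no finite order suffices, even for two single-product firms satisfying all our other assumptions.

Like the earlier criteria, our theorems give stationary prices and do not assert that these are equilibria. The hypotheses are not nested, since the second earlier criterion admits some power-law tails. We do not know whether our side conditions can be removed.

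## 2. A Technical Framework

We use the model of Morrow and Skerlos (2010a). Table 1 lists our assumptions.

*Table 1. Assumptions and their roles.*

| Assumption | Purpose |
|---|---|
| 2.1 | To make demand positive and continuously differentiable |
| 2.2 | To give willingness to pay finite moments of all orders |
| 2.3 | To control substitution toward a firm's higher-markup products |
| 2.4 | To control the effect of low prices on demand at high prices |

### 2.1. Consumers, Products, and Choice Probabilities

There are $J$ products, partitioned among $F$ firms. Product $j$ has unit cost $c_j\ge0$, and $\bar c=\max_jc_j$. We work with markups $m=p-c\in[0,\infty)^J$.

Individual characteristics $\theta$ have distribution $\mu$. The utility of product $j$ is $u_j(\theta,p_j)+\mathcal E_j$, and that of the outside good $0$ is $\vartheta(\theta)+\mathcal E_0$. The $\mathcal E_j$ are independent standard extreme value variables. Put

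$$e_j(\theta,r)=e^{u_j(\theta,c_j+r)},\qquad e_0(\theta,r)=e_0(\theta)=e^{\vartheta(\theta)},\qquad m_0=c_0=0.$$

The choice probabilities are

$$P_j^L(\theta,m)=\frac{e_j(\theta,m_j)}{\sum_{i=0}^Je_i(\theta,m_i)},\qquad P_j=\int P_j^L\,d\mu .$$

For a set $T$ of products, $P_T=\sum_{k\in T}P_k$. We call utility *linear* if $u_j=v_j(\theta)-\alpha(\theta)p_j$ with $\alpha>0$.

**Assumption 2.1.**

(a) There is a reservation price $\varsigma(\theta)\in(0,\infty]$ with $\operatorname{ess\,sup}\varsigma=\infty$. For each product $j$, the function $e_j(\theta,\cdot)$ is continuously differentiable on $[0,\infty)$ and tends to zero. It has negative derivative where $c_j+r<\varsigma(\theta)$ and vanishes elsewhere. We write $\alpha_j=-De_j/e_j$, with $\alpha_j=0$ where $e_j=0$.

(b) The function $\alpha_je_j/(e_0+e_j)$ is bounded by an integrable function of $\theta$, uniformly for $r$ in any compact set.

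(c) Either there is an outside good, meaning $e_0>0$ for all $\theta$, or the market is *covered*, meaning that $e_0\equiv0$, $F\ge2$ and utility is linear.

Part (b) justifies every differentiation under the integral below. For linear utility it follows from $\mathbb E\alpha<\infty$. The *alternatives* are the products, together with the outside good if there is one.

### 2.2. Profits and the Simultaneous Stationarity Conditions

Each firm earns the sum of $m_jP_j$ over its products. For a product $k$ and $j\ne k$, let

$$g_{kj}=D_kP_j=\int\alpha_kP_k^LP_j^L\,d\mu\ \ge 0 .$$

Let $m_j^{(k)}=m_j$ if $j$ and $k$ have the same owner, and $m_j^{(k)}=0$ otherwise. The derivative in $m_k$ of the profit of the owner of $k$ is

$$G_k(m)=P_k-\sum_{j\ne k}g_{kj}\,\big(m_k-m_j^{(k)}\big).\tag{1}$$

Markups are simultaneously stationary if $G(m)=0$. The $\zeta$-markup function is determined by

$$G_k=|\lambda_k|\,(\zeta_k-m_k),\qquad|\lambda_k|=\int\alpha_kP_k^L\,d\mu>0 .$$

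It is continuous and positive on $[0,\infty)^J$.

We will raise a markup cap $R$ from zero and follow solutions of

$$m_k=\min\{R,\zeta_k(m)\}\quad\text{for all }k.\tag{2}$$

Every solution, whatever the cap, belongs to

$$\mathcal S=\big\{m\ge0:\ m_k=\min\{\|m\|_\infty,\zeta_k(m)\}\text{ for all }k\big\}.$$

On $\mathcal S$ we have $G\ge0$, and $G_k=0$ whenever $m_k<\|m\|_\infty$.

### 2.3. Demand at High Prices

**Assumption 2.2.** For every product $k$ and every $n$,

$$W_k(r):=\int\frac{e_k(\theta,r)}{e_0(\theta)+e_k(\theta,r)}\,d\mu=O(r^{-n})\quad\text{as }r\to\infty .$$

In a covered market we require this with $e_j(\theta,0)$ in place of $e_0(\theta)$, for every product $j\ne k$.

The quantity $W_k(r)$ is the probability that willingness to pay for $k$ exceeds $c_k+r$. The assumption thus says that the positive part of willingness to pay has all moments finite.

**Assumption 2.3.** There is $C\ge1$ such that, whenever $k$ and $l$ have the same owner and $m_k<m_l$,

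$$(m_l-m_k)(g_{kl}-Cg_{lk})\le Cg_{k0}.$$

This is vacuous for single-product firms. It holds for linear utility, where $g_{kl}=g_{lk}$.

For $L>0$ and a nonempty set $B$ of alternatives not containing $k$, define

$$q_k(\theta,r)=\frac{e_k(\theta,r)}{e_k(\theta,r)+\sum_{j\in B}e_j(\theta,L)} .\tag{3}$$

**Assumption 2.4.** For each $L>0$ there are a measurable set $\mathcal T_L$ of individuals and a constant $C_L\ge1$ such that:

(i) $e_j(\theta,0)\le C_Le_j(\theta,L)$ for all $j$ and all $\theta\in\mathcal T_L$;

(ii) $\int q_k(\theta,r)\,d\mu\le C_L\int_{\mathcal T_L}q_k(\theta,r)\,d\mu$ for all $k$, all $B$ and all large $r$.

In words, a fixed fraction of those who buy at high prices have bounded sensitivity to markups in $[0,L]$. We now verify the assumptions for two standard families.

**Proposition 2.1.** *Let utility be linear, with an outside good or $F\ge2$. Put $v_0=\vartheta$ and $\Delta=\max|v_i-v_j|$, the maximum being over alternatives. Suppose $\mathbb E\alpha<\infty$ and $(1+\Delta)/\alpha$ has all moments finite. Suppose also that either*

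*(a) $\mathbb P(\alpha\le A\mid v)\ge\delta$ almost surely, for some constants $A$ and $\delta>0$; or*

*(b) $\mathbb Ee^{\Delta}<\infty$.*

*Then Assumptions 2.1–2.4 hold.*

*Proof.* Only Assumptions 2.2 and 2.4 need checking. The integrand in Assumption 2.2 is at most $\min\{1,e^{\Delta-\alpha(r-\bar c)}\}$. Since $y^n\min\{1,e^{\Delta-y}\}\le(\Delta+n)^n$ for $y\ge0$, its integral is at most $(r-\bar c)^{-n}\,\mathbb E[((\Delta+n)/\alpha)^n]$ for $r>\bar c$.

Take $\mathcal T_L=\{\alpha\le A\}$, on which Assumption 2.4(i) holds with constant $e^{AL}$. Let $r>\bar c+L$.

In case (a), $q_k$ decreases in $\alpha$ for fixed $v$. Comparison with its value at $\alpha=A$ gives

$$\mathbb E[q_k1_{\alpha>A}\mid v]\le\delta^{-1}\,\mathbb E[q_k1_{\alpha\le A}\mid v].$$

In case (b), choose $A$ with $\mu\{\alpha\le A/2\}>0$. Individuals with $\alpha>A$ contribute at most $e^{-A(r-\bar c-L)}\,\mathbb Ee^\Delta$ to $\int q_k\,d\mu$. Those with $\alpha\le A/2$ have $q_k\ge e^{-A(r+\bar c)/2}/(1+Je^\Delta)$, so they contribute more for large $r$. ∎

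Case (a) includes any price coefficient that is bounded or independent of tastes. It therefore covers the Boyd–Mellman model, which has independent lognormal coefficients and no outside good. Case (b) covers jointly normal $(\log\alpha,v)$ with any covariance matrix.

**Proposition 2.2.** *Let $u_j=\gamma\log(\phi-p_j)+v_j$ for $p_j<\phi$, and $\vartheta=\gamma\log\phi+v_0$, as in Berry et al. (1995). Suppose $\gamma>1$, all costs are positive, and $\mathbb Ee^{v_j-v_0}<\infty$ for all $j$. Suppose income $\phi$ is independent of $v$, has unbounded support, and has all moments finite. Then Assumptions 2.1–2.4 hold.*

*Proof.* Normalize $e_0=1$, so that $e_j=b_j(1-p_j/\phi)_+^\gamma$ with $b_j=e^{v_j-v_0}$. Then

$$\alpha_je_j=b_j(\gamma/\phi)(1-p_j/\phi)_+^{\gamma-1}$$

is continuous in $p_j$ and at most $\gamma b_j/c_j$. This gives Assumption 2.1. Assumption 2.2 follows from $W_k(r)\le\mathbb P(\phi>r)$. Assumption 2.4 holds with $\mathcal T_L=\{\phi\ge2(\bar c+L)\}$ and $C_L=2^\gamma$, since $q_k$ vanishes off $\mathcal T_L$ for large $r$.

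For Assumption 2.3, let $m_k<m_l$. If $p_k\le p_l$, then $\alpha_k\le\alpha_l$ wherever $P_l^L>0$, so $g_{kl}\le g_{lk}$. Otherwise $m_l-m_k\le\bar c$. With $h=\mathbb E[(\gamma/\phi)(1-p_k/\phi)_+^{\gamma-1}]$, independence gives

$$g_{kl}\le h\,\mathbb Eb_k,\qquad g_{k0}\ge h\,\mathbb E\Big[b_k\big/\big(1+\textstyle\sum_{j=1}^Jb_j\big)^2\Big].$$

Hence $(m_l-m_k)g_{kl}$ is at most a constant multiple of $g_{k0}$. ∎

**Example 1.** Our assumptions do not imply coercivity. Take one product with $c=0$, $\alpha=1$ and $\vartheta=0$. Let $v=4^n$ with probability $\mu_n\propto e^{-n^2}$, for $n\ge1$. Proposition 2.1 applies.

At $m=4^n/2$ with $n$ large, the individual profit derivative is at least $1/2$ when $v\ge4^n$, and at least $-me^{-m/2}$ otherwise. So $G(m)\ge\mu_n/2-me^{-m/2}>0$. Since profit tends to zero as $m\to\infty$, there are arbitrarily large stationary prices.

## 3. Existence of Simultaneously Stationary Prices

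We construct a bounded staircase region whose boundary contains no point of $\mathcal S$. It has one corner for each set $T$ of products that might carry high markups. Assumptions 2.1–2.4 are in force throughout this section, and $B$ denotes the set of alternatives outside $T$.

### 3.1. Substitution Away From High-Markup Products

If no firm gains by marginally lowering a high markup, then substitution out of the high-markup products must be slow.

**Lemma 3.1.** *Let $L>0$ and $K=4(1+2C)^J$. Suppose $m_j\le L$ for all $j\in B$, while $m_k\ge\max\{2L,2JC\}$ and $G_k(m)\ge0$ for all $k\in T$. Then*

$$m_k\sum_{j\in B}g_{kj}\le KP_T\quad\text{for all }k\in T.$$

*Proof.* Label the products of $T$ as $1,2,\dots$ in nonincreasing order of markup, and put

$$X_k=\sum_{j\ne k}g_{kj}\big(m_k-m_j^{(k)}\big)_+ .$$

Then $X_k\ge m_kg_{k0}$ and $X_k\ge\frac12m_k\sum_{j\in B}g_{kj}$.

The negative summands in Eqn. (1) come from products $l$ with the same owner and $m_l>m_k$. Such an $l$ lies in $T$, precedes $k$, and satisfies $g_{lk}(m_l-m_k)\le X_l$. Thus $G_k\ge0$ and Assumption 2.3 give

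$$X_k\le P_k+C\sum_{l<k}X_l+JCg_{k0}.$$

The last term is at most $X_k/2$. Induction now gives $X_k\le2(1+2C)^{k-1}P_T$. ∎

### 3.2. Corners Where Demand Is Elastic

In one dimension, the link between moments and demand elasticity is familiar; see Lariviere (2006). We need a point where the elasticity is large in every coordinate at once. The first step uses only the tail bound stated in it.

**Lemma 3.2.** *Let $Q_k$, $k\in T$, be positive continuous functions with $Q_k(r)=O(r^{-\kappa})$, where $\kappa>0$. Let $\epsilon>J\log(2J)/\kappa$ and $r_0>0$. Then there are $y>0$ and numbers $r_0\le b_k<b_k'$ with*

$$Q_k(b_k)=y,\qquad Q_k(b_k')=\frac y{2J},\qquad\sum_{k\in T}\log\frac{b_k'}{b_k}<\epsilon .$$

*Proof.* Fix $0<y_0<\min_kQ_k(r_0)$. Let $b_k^{(n)}$ be the smallest $r\ge r_0$ with $Q_k(r)=y_0(2J)^{-n}$. These numbers increase strictly in $n$. The tail bound gives

$$\sum_{k\in T}\log b_k^{(n)}\le nJ\log(2J)/\kappa+O(1).$$

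So some increment of this sum is less than $\epsilon$. ∎

**Lemma 3.3.** *Let $T$ and $B$ be nonempty and $L>0$. There is $a\in(L,\infty)^T$ with the following property. If $m_j\le L$ for all $j\in B$, and $m_l\ge a_l$ for all $l\in T$ with equality for some $k\in T$, then $G_l(m)<0$ for some $l\in T$.*

*Proof.* Put $E_B=\sum_{j\in B}e_j(\theta,L)$ and $E_T(a)=\sum_{l\in T}e_l(\theta,a_l)$. With $q_l$ as in Eqn. (3), define

$$Q(a)=\int_{\mathcal T_L}\frac{E_T(a)}{E_T(a)+E_B}\,d\mu,\qquad Q_l(r)=\int_{\mathcal T_L}q_l(\theta,r)\,d\mu .$$

The $Q_l$ are continuous, and positive by Assumptions 2.1(a) and 2.4(ii). They decay faster than every power by Assumption 2.2. (In a covered market, first subtract $L$ from all markups.) Moreover,

$$\max_lQ_l(a_l)\le Q(a)\le\sum_lQ_l(a_l).\tag{4}$$

Fix $K'>KJC_L^2$. Choose $r_0\ge\max\{2L,2JC\}$ so that Assumption 2.4(ii) holds for $r\ge r_0$. Apply Lemma 3.2 with $\epsilon=(\log2)/K'$, and let $a$ minimize

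$$\Phi(a)=Q(a)\prod_{l\in T}a_l^{K'}$$

over the box $[b,b']$. At any point of the box with some coordinate at its lower bound, Eqn. (4) gives

$$\Phi\ge y\prod_lb_l^{K'}>\frac y2\prod_l(b_l')^{K'}\ge\Phi(b').$$

Hence every coordinate of the minimizer can be decreased. So $D_l\Phi(a)\le0$, that is,

$$-a_lD_lQ(a)\ge K'Q(a)\quad\text{for all }l\in T.\tag{5}$$

Now let $m$ and $k$ be as in the statement. For $l\in T$ we have $P_l^L(\theta,m)\le q_l(\theta,a_l)$. Assumption 2.4(ii) and Eqn. (4) therefore give

$$P_T(m)\le JC_LQ(a).\tag{6}$$

For $\theta\in\mathcal T_L$, we have $\sum_{j\in B}e_j(\theta,m_j)=\rho E_B$ with $1\le\rho\le C_L$. Since $E_T(m)\le E_T(a)$ and $m_k=a_k$,

$$P_k^L\sum_{j\in B}P_j^L=\frac{e_k(\theta,a_k)\,\rho E_B}{(E_T(m)+\rho E_B)^2}\ge\frac1{C_L}\cdot\frac{e_k(\theta,a_k)\,E_B}{(E_T(a)+E_B)^2}.$$

Multiplying by $\alpha_k$ and integrating gives $\sum_{j\in B}g_{kj}\ge-D_kQ(a)/C_L$. By Eqns. (5) and (6),

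$$m_k\sum_{j\in B}g_{kj}\ge\frac{K'}{JC_L^2}\,P_T>KP_T .$$

Lemma 3.1 now shows that $G_l(m)<0$ for some $l\in T$. ∎

### 3.3. Covered Markets

In a covered market, $B$ is empty when $T$ contains every product. Competition between firms handles this case.

**Lemma 3.4.** *In a covered market, $\min_km_k$ is bounded on $\mathcal S$.*

*Proof.* Suppose the minimum tends to infinity along a sequence in $\mathcal S$. Passing to a subsequence, assume that one product $k$ always attains it, and that each difference $m_j-m_k$ converges in $[0,\infty]$.

Choice probabilities depend only on these differences. By dominated convergence, $P_k$ has a positive limit. For $j\neq k$, if $m_j-m_k$ has a finite limit, then $g_{kj}$ has a positive limit. Otherwise $P_j\to0$.

Let $\mathcal R$ be the nonempty set of products whose owner differs from that of $k$. Sum the inequalities $G_j\ge0$ over $\mathcal R$. The within-firm terms cancel because $g$ is symmetric, and we obtain

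$$m_k\sum_{j\in\mathcal R}g_{kj}\le\sum_{j\in\mathcal R}P_j\le1.\tag{7}$$

Thus $g_{kj}\to0$ for $j\in\mathcal R$. It follows that $m_j-m_k\to\infty$ and $P_j\to0$ for these $j$.

In particular $m_k<\|m\|_\infty$ eventually, so $G_k=0$. Since $m_k$ is the smallest markup, Eqns. (1) and (7) give

$$P_k\le m_k\sum_{j\in\mathcal R}g_{kj}\le\sum_{j\in\mathcal R}P_j\to0,$$

a contradiction. ∎

### 3.4. The Existence Theorem

We use the following theorem of Browder (1960). If $X\subset\mathbb R^J$ is nonempty, compact and convex, and $h:[0,\bar R]\times X\to X$ is continuous, then $\{(R,m):h(R,m)=m\}$ has a connected subset meeting both $R=0$ and $R=\bar R$. Openness and boundaries below are relative to $[0,\infty)^J$.

**Theorem 3.5.** *Under Assumptions 2.1–2.4, finite simultaneously stationary prices exist. More precisely, there is a bounded open set $U\ni0$ with $\partial U\cap\mathcal S=\emptyset$. It contains a stationary markup vector that is joined to $0$ by a connected set of solutions of Eqn. (2) lying in $U$.*

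*Proof.* We choose a corner $a^T$ for every nonempty set $T$ of products, by downward induction on $n=|T|$. Let $L_J=1$. For $n<J$, let $L_n$ be the largest coordinate of any corner $a^{T'}$ with $|T'|>n$.

For $|T|=n$, take $a^T$ from Lemma 3.3 with $L=L_n$. The one exception is $n=J$ in a covered market, where we take all coordinates of $a^T$ larger than the bound in Lemma 3.4. Define

$$U=\{m\ge0:\ \text{every nonempty }T\text{ contains some }k\text{ with }m_k<a_k^T\}.$$

This set is open and contains $0$. It is bounded, as the singletons $T$ show.

Let $m\in\partial U$. Since $m\notin U$, there is a set $T$, of size $n$ say, with $m_k\ge a_k^T$ for all $k\in T$. Since $m$ is in the closure of $U$, every nonempty $T'$ contains some $k$ with $m_k\le a_k^{T'}$.

Taking $T'=T$ shows that $m_k=a_k^T$ for some $k\in T$. Next take $T'=T\cup\{j\}$ for a product $j\notin T$. Every $k\in T$ has $m_k>L_n\ge a_k^{T'}$, so necessarily $m_j\le a_j^{T'}\le L_n$. Lemma 3.3, or Lemma 3.4 in the exceptional case, gives $m\notin\mathcal S$.

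Finally, take $\bar R>\sup_{m\in U}\|m\|_\infty$ and apply Browder's theorem to Eqn. (2) on $X=[0,\bar R]^J$. The markups in the resulting set form a connected subset of $\mathcal S$. This subset contains $0$, the only solution at $R=0$, and it avoids $\partial U$. It therefore lies in $U$. At $R=\bar R$ the cap is slack, so $m=\zeta(m)$. ∎

In particular, stationary prices exist in every model of Propositions 2.1 and 2.2.

### 3.5. Simulation

The same region confines the simulated problems, even when the full set of stationary prices is unbounded, as in Example 1.

**Corollary 3.6.** *Under Assumptions 2.1–2.4, replace $\mu$ by the empirical distribution of the first $S$ terms of an independent sample from $\mu$. With probability one, for all large $S$ the simulated model has a stationary markup vector in $U$, joined to $0$ within $U$ by solutions of its capped equation. Moreover, the distance from its stationary vectors in $U$ to the stationary set of the population model tends to zero uniformly.*

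*Proof.* The integrands defining $G$ and $\lambda$ are continuous in $m$ and have an integrable bound on $[0,\bar R]^J$. Sample means of such integrands converge uniformly with probability one (Jennrich, 1969). Since each $|\lambda_k|$ has a positive minimum there, the simulated $\zeta$ is eventually well defined and converges uniformly to $\zeta$.

The continuous function $\max_k|m_k-\min\{\|m\|_\infty,\zeta_k(m)\}|$ is positive on the compact set $\partial U$. Its simulated version is therefore positive there for large $S$, and the last paragraph of the preceding proof applies. The final claim follows from uniform convergence and compactness of the closure of $U$. ∎

## 4. Finitely Many Moments

### 4.1. Linear Utility and Single-Product Firms

In this case we can count the consumers who switch along a path of prices. This removes Assumption 2.4 and gives an order of moments that depends only on $J$. We do not claim that the order is optimal.

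**Theorem 4.1.** *Suppose each firm offers one product, there is an outside good, and utility is linear with $\mathbb E\alpha<\infty$. If $W_k(r)=O(r^{-\kappa})$ for all $k$, with $\kappa=10J^2\log(2J)$, then finite simultaneously stationary prices exist.*

*Proof.* The open set $\{m\ge0:m_k\sum_{j\ne k}g_{kj}<2P_k\text{ for all }k\}$ contains $\mathcal S$. Let $\mathcal K$ be its component containing $0$, which is path connected. By Browder's theorem, it suffices to show that $\mathcal K$ is bounded.

Put $V_j=(v_j+\mathcal E_j)/\alpha-c_j$, with $v_0=\vartheta$, so that a consumer maximizes $V_j-m_j$. The joint density of "$V_l-V_j=\sigma$, and $l$ and $j$ are the two best choices at $m$," evaluated at $\sigma=m_l-m_j$, is

$$\int\alpha\,e_le_j\int_{\mathbb R}e^{-2s}\exp\Big(-e^{-s}\sum_ie_i\Big)\,ds\,d\mu=g_{lj}(m).\tag{8}$$

We show by downward induction on $n$ that the $n$th largest markup is bounded on $\mathcal K$. Suppose the $(n+1)$st largest is at most $L>0$; for $n=J$ take $L=1$. If the $n$th largest is unbounded, then $\min_{k\in T}m_k$ is unbounded on $\mathcal K$ for some set $T$ of $n$ products. Let $B$ be the set of remaining alternatives.

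For $k\in T$, put $Y_k=V_k-\max_{j\in B}V_j$ and $Q_k(r)=\mathbb P(Y_k>r)\le W_k(r)$. Apply Lemma 3.2 with $\epsilon=1/(9J)$. Since $e^{1/(9J)}-1<1/(8J)$, a large enough $r_0>L$ gives

$$\sum_{k\in T}\omega_k<\frac1{8J},\qquad\text{where}\quad\omega_k=\frac{b_k'-b_k+2L}{b_k}.$$

Take a path in $\mathcal K$ from $0$ to a point with $m_k>b_k'+L$ for all $k\in T$. Keep its maximal final segment on which $m_k\ge b_k$ for all $k\in T$. On this segment $m_j\le L$ for $j\in B$, by the induction hypothesis.

At the first point of the segment, $m_k=b_k$ for some $k\in T$, so $P_T\ge Q_k(b_k)=y$. Let $M\ge y$ be the maximum of $P_T$ on the segment, and restart the path at a point attaining it. Along the remaining path,

$$g_{lj}\le2M/b_l\quad\text{for all }l\in T,\ j\ne l.\tag{9}$$

Consider the consumers who initially have a unique best choice in $T$, and who satisfy $Y_k\le b_k'$ for all $k\in T$. Their mass is at least $M-y/2\ge M/2$. For such a consumer, $k\in T$ can be a best choice only if $m_k\le Y_k+L\le b_k'+L$. So each of them leaves her initial choice $l$ before the path ends.

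Look at the first time $l$ ties with another alternative $j$, and let $\sigma=V_l-V_j$. Until then $m_l-m_j<\sigma$. This time is therefore the first at which $m_l-m_j$ reaches $\sigma$, and so it depends only on $(l,j,\sigma)$. By Fubini's theorem and Eqn. (8), the mass of consumers with a given pair $(l,j)$ is at most the supremum of $g_{lj}$ on the path times the length of the range of $\sigma$.

At the tie, $m_l\in[b_l,b_l'+L]$. There are two cases.

- If $j\in B$, then $m_j\in[0,L]$, and Eqn. (9) bounds the mass by $2M\omega_l$.
- If $j\in T$, then $m_j\in[b_j,b_j'+L]$. Symmetry gives $g_{lj}\le2M\min\{1/b_l,1/b_j\}$, so the mass is at most $2M(\omega_l+\omega_j)$.

Summing over all pairs gives $M/2\le4JM\sum_k\omega_k<M/2$, a contradiction. ∎

### 4.2. No Finite Order Suffices in General

We now show that Assumption 2.2 cannot be weakened to any one power in Theorem 3.5.

**Theorem 4.2.** *For every $\kappa$ there is a market with two single-product firms, zero costs and an outside good that satisfies Assumptions 2.1, 2.3 and 2.4, has $W_k(r)=O(r^{-\kappa})$ for both products, and has no simultaneously stationary prices.*

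In the construction, firm 2 is almost indifferent among prices in $[1,2]$. As firm 1's price rises, two small groups of consumers push firm 2 alternately above and below this interval. Firm 2's position determines which of two larger groups supplies most of firm 1's demand. Each of these loses interest in product 1 rapidly only while the other supplies that demand.

*Proof.* Write $x$ and $d$ for the two prices, and put $t=\log(1+x)$. Normalize $e_0=1$, and write $a=e_1$, $E=e_2$ and $s=E/(1+E)$. Then

$$P_2^L=s-a\varphi,\qquad\varphi=\frac{s(1-s)}{1+a(1-s)}=\frac E{(1+E)(1+a+E)} .$$

Call $-a\,\partial_d(d\varphi)$ the individual's *force*. It is the change in her contribution to $G_2$ caused by the presence of product 1. Since $0\le\varphi\le s$ and $|\partial_s\varphi|\le1$,

$$|\text{force}|\le a\,(s+d|s'|).\tag{10}$$

*Step 1: The market.* Let $D(0)=1/2$, and let $-D'/D$ equal $1$ on $[0,1]$, $1/d$ on $[1,2]$, and $1/2$ on $[2,\infty)$. Then $(dD)'$ is positive on $[0,1)$, zero on $[1,2]$, and negative on $(2,\infty)$.

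Let $Z$ have a continuously differentiable density $\rho$ supported in $[5/4,7/4]$. Let $\chi:\mathbb R\to[-1,1]$ be smooth and 4-periodic, equal to $1$ on $[0,1]$ and to $-1$ on $[2,3]$. Let $\nu\ge1/2$ be continuous and 4-periodic, equal to $1/2$ on $[1,4]$, with mean $\kappa$; we enlarge $\kappa$ below. The population has five groups. We leave their masses unnormalized, which does not affect stationarity.

| Group | Mass | $a$ | $E$ |
|---|---|---|---|
| I | $\varepsilon$ | $\delta\exp(-\int_0^t\nu(\tau)\,d\tau)$ | $e^{-N-d}$ |
| II | $\varepsilon$ | $\delta H\exp(-\int_0^t\nu(\tau-2)\,d\tau)$ | $e^{N(Z-d)}$ |
| III | $\varepsilon$ | $\delta\xi e^{-\kappa t+\beta\chi(t)}$ | $e^{-4d}$ |
| IV | $\varepsilon$ | $\delta\xi e^{-\kappa t-\beta\chi(t)}$ | $e^{4-d}$ |
| V | $1$ | $\delta\varepsilon\xi e^{-\kappa t}$ | $s_{\rm V}/(1-s_{\rm V})$ |

Here $s_i(d)$ is the mean of $s$ in group $i$, and

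$$s_{\rm V}=D-\varepsilon(s_{\rm I}+s_{\rm II}+s_{\rm III}+s_{\rm IV}).$$

Consequently $G_2$ equals $(dD)'$ plus the total force.

*Step 2: The constants.* We have

$$\partial_d\log(d\varphi)=\frac1d-\alpha_2\Big(1-\frac E{1+E}-\frac E{1+a+E}\Big).$$

Let $d\in[1/2,3]$ and $a\in[0,1]$. This expression is negative in group III, where $\alpha_2=4$ and $E\le e^{-2}$. It is positive in group IV, where $E\ge e$. By compactness there are absolute constants $0<k_1<k_2$ such that an individual's force lies in $[k_1a,k_2a]$ in group III and in $[-k_2a,-k_1a]$ in group IV.

Fix $\beta>0$ with $k_1e^\beta>k_2+3$. Increase $\kappa$, if necessary, beyond $\max\{1,\beta\|\chi'\|_\infty\}$, and then fix $\nu$. Every group's decay rate $-\partial_t\log a$ is now positive.

Choose $A\ge e^\beta$ to bound all these rates, and large enough that the two exponentials of integrals in the table lie in $[e^{-\kappa t}/A,\,Ae^{-\kappa t}]$. Put

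$$H=12A^3,\qquad\xi=\frac1{36A^3},\qquad w=\delta\varepsilon e^{-\kappa t}.$$

Choose $N\ge1$ so large that

$$4Ae^{-N}+\frac{HA(\|\rho\|_\infty+3\|\rho'\|_\infty)}N\le\xi,\qquad HA^2e^{-N/4}<\frac1{12A}.\tag{11}$$

In groups I–IV, $|s_i'|=O(e^{-d})$, whereas $|D'|$ is bounded below by a positive multiple of $e^{-d/2}$. Choose $\varepsilon$ small enough that $s_{\rm V}'<0$ everywhere. Then $0<s_{\rm V}<1/2$ and $|s_{\rm V}'|\le1/2$, and $-s_{\rm V}'/s_{\rm V}\to1/2$ as $d\to\infty$.

There is thus a $\bar d>3$ such that $d\alpha_2(1-s)>1$ for all individuals when $d\ge\bar d$. Since $P_2^L\le s$, this gives $G_2<0$ for $d\ge\bar d$.

Finally, choose $\delta$ so small that $a\le1$ everywhere, and that $G_2$ has the strict sign of $(dD)'$ on $[0,1/2]\cup[3,\bar d]$ for all $x$. Eqn. (10) makes this possible.

The sensitivities $\alpha_1,\alpha_2$ are bounded on compact price intervals, uniformly over individuals. So Assumption 2.1 holds, and Assumption 2.4 holds with $\mathcal T_L$ the whole population. Assumption 2.3 is vacuous. Also $W_1(r)=O(r^{-\kappa})$, and $W_2$ is proportional to $D$.

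*Step 3: Firm 2.* Any zero of $G_2$ has $d\in[1/2,3]$. On this interval, Eqn. (10) bounds the total force of group V in absolute value by $2\xi w$, and that of group I by $4Ae^{-N}w$.

In group II, the mean of $P_2^L$ is exactly $s_{\rm II}(d+N^{-1}\log(1+a))$. The function $-s_{\rm II}'$ is the convolution of $\rho$ with a probability density, so $|s_{\rm II}'|\le\|\rho\|_\infty$ and $|s_{\rm II}''|\le\|\rho'\|_\infty$. The total force of this group is therefore at most $HAw(\|\rho\|_\infty+3\|\rho'\|_\infty)/N$ in absolute value.

By Eqn. (11), groups I, II and V together exert a force of at most $3\xi w$ in absolute value. When $\chi=1$, the total force is thus at least $\xi w(k_1e^\beta-k_2-3)>0$. When $\chi=-1$, it is likewise negative. Reading $t$ modulo 4, we conclude that at any zero of $G_2$,

$$t\in[0,1]\ \Rightarrow\ d>2,\qquad\qquad t\in[2,3]\ \Rightarrow\ d<1.\tag{12}$$

*Step 4: Firm 1.* An individual contributes $P_1^L\big(1-x\alpha_1(1-P_1^L)\big)$ to $G_1$, and $x\alpha_1\le-\partial_t\log a$. A group with decay rate $1/2$ therefore contributes at least half its demand for product 1. Any group contributes at least $-A$ times that demand.

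Groups III–V have total demand at most $3A\xi w$, so they contribute at least $-w/(12A)$. Group I has demand between $w/(3A)$ and $Aw$. Suppose $G_2=0$ and use Eqn. (12).

- If $t\in[0,1]$, then $d>2$. Group II has rate $1/2$ and demand at least $Hw/(3A)$. Hence $G_1/w\ge2A^2-A^2-1/(12A)>0$.
- If $t\in[2,3]$, then $d<1$. Group I has rate $1/2$, and group II has demand at most $HAwe^{-N/4}$. Hence $G_1/w\ge1/(6A)-HA^2e^{-N/4}-1/(12A)>0$, by Eqn. (11).
- Otherwise groups I and II both have rate $1/2$, and $G_1/w\ge1/(6A)-1/(12A)>0$.

Thus $G_1>0$ wherever $G_2=0$. ∎

In this market each firm's profit vanishes as its own price grows, uniformly in its rival's price. Each firm therefore always has a finite best response, yet the first-order conditions have no common solution.
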